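\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Exact iterated logarithm law for copula estimators]{The exact law of the iterated logarithm for the local linear estimator of an arbitrary copula, with confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\^a, Seck and Lo stated a uniform in bandwidth law of the iterated logarithm for the local linear estimator of a smooth bivariate copula, with an unidentified constant at most $3$. We determine the constant, with no assumption on the copula. For unimodal kernels and any bandwidths tending to zero, it is the essential supremum of the pointwise asymptotic standard deviation. Its largest possible value is $1/2$, and it vanishes only for the two Fr\'echet bounds. We also find the exact constant for general kernels and for the empirical copula, in every dimension. Finally, we construct rank-based confidence bands which are valid for every copula and for all sample sizes at once, and whose half-width is asymptotic to the iterated logarithm envelope.
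\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^d$, $d\ge2$, whose distribution function $F$ has continuous margins $F_1,\dots,F_d$. By Sklar's theorem \cite{Sk}, exactly one distribution function $C$ on $I=[0,1]^d$ with uniform margins satisfies
$$F(x)=C(F_1(x_1),\dots,F_d(x_d)).$$
It is the copula of $X$. Our purpose is to find the exact almost sure size of the uniform error of nonparametric estimators of $C$, and to derive confidence bands from it.

Deheuvels \cite{De} studied the empirical copula and showed that its uniform error is almost surely $O(1/R_n)$, where
$$R_n=\Big(\frac{n}{2\log\log n}\Big)^{1/2}.$$
Bouzebda and Zari \cite[Corollary 3.4]{BZ} gave the constant in this law of the iterated logarithm (LIL) when $C$ has continuous second derivatives on $I$. The same constant can be deduced under weaker conditions, either from Stute's representation \cite{St} as proved by Segers \cite{Se}, or from the Hadamard differentiability theorem of B\"ucher and Volgushev \cite{BV}. Kojadinovic \cite{Ko} extended Stute's representation to a class of smooth estimators. All these arguments linearize the estimator uniformly on $I$, and require continuous first derivatives. This excludes, for instance, Marshall--Olkin copulas, shuffles and most checkerboard copulas. B\"ucher, Segers and Volgushev \cite{BSV} allowed the derivatives to be discontinuous on a null set, and obtained convergence in law for a weaker metric.

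For kernel estimators, uniform in bandwidth limit laws and the associated bands were developed by Deheuvels and Mason \cite{DM} and Einmahl and Mason \cite{EM}. Chen and Huang \cite{CH} introduced the local linear estimator of a copula, and Omelka, Gijbels and Veraverbeke \cite{OGV} proved its weak convergence and proposed to shrink the bandwidth near the boundary. The work closest to ours is that of B\^a, Seck and Lo \cite{BSL}; see also \cite{BSL2}. To describe it, we recall the estimator.

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $F_{nj}$ be the empirical margins. Let $\hat U_{ij}$ be pseudo-observations, that is, estimates of $U_{ij}=F_j(X_{ij})$ computed from $X_1,\dots,X_n$. Throughout, $k$ is a bounded symmetric probability density supported on $[-1,1]$. For $u\in[0,1]$ and $0<h\le1/2$, put $m_l=\int_{(u-1)/h}^{u/h}t^lk(t)\,dt$ and
$$k_{u,h}(t)=k(t)\,\frac{m_2-m_1t}{m_0m_2-m_1^2}\,\ind\Big\{\frac{u-1}h<t<\frac uh\Big\},\qquad K_{u,h}(x)=\int_{-\infty}^xk_{u,h}(t)\,dt.$$
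For $u\in I$ and $h\in[0,1/2]^d$, the local linear estimator and its deviation are
$$\hat C_{n,h}(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^dK_{u_j,h_j}\Big(\frac{u_j-\hat U_{ij}}{h_j}\Big),\qquad \hat D_{n,h}=\hat C_{n,h}-\E\hat C_{n,h}.$$
A factor with $h_j=0$ is read as $\ind\{\hat U_{ij}\le u_j\}$, and a scalar $h$ stands for $(h,\dots,h)$. Theorem 2.1 of \cite{BSL} asserts that if $d=2$, $C$ has bounded first partial derivatives on $I$, and $(\log n)^{-1}\le b_n\to0$, then almost surely
\begin{equation}\label{old}
\limsup_{n\to\infty}R_n\sup_{c\log n/n\le h\le b_n}\ \sup_{u\in I}|\hat D_{n,h}(u)|=A(c)\le3 .
\end{equation}

Our main result identifies $A(c)$ for every copula, kernel and dimension. When $d=2$ and the kernel is unimodal, it replaces $3$ by the optimal bound $1/2$ and allows arbitrary bandwidths tending to zero. To our knowledge, an exact LIL for all copulas is new even for the empirical copula. The proof does not linearize $C$. Near each point, the empirical copula is a random translate of $C$, and we express the effect of this translation through averages of the almost everywhere defined gradient of $C$.

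Section 2 states the results and applies them to some copula families. Section 3 contains the proofs. Appendix A treats the negative weights at the boundary, and Appendix B gives counterexamples which explain the hypotheses.

\section{Main results and applications}

\subsection{Results}

We write $|\cdot|$ for the $\ell^1$ norm on $\R^d$ and $\|\cdot\|$ for the supremum norm on $I$. Let $U$ have distribution function $C$. For $u\in I$ and $a\in\R^d$, set
$$\psi_{u,a}(y)=\ind\{y\le u\}-\sum_{j=1}^da_j\ind\{y_j\le u_j\},\qquad s_C(u,a)=\{\Var\psi_{u,a}(U)\}^{1/2}.$$
A copula is nondecreasing and $1$-Lipschitz for $|\cdot|$. Hence $\nabla C$ exists and lies in $[0,1]^d$ Lebesgue almost everywhere, and we may define
$$\sigma_C(u)=s_C(u,\nabla C(u)),\qquad \Lambda(C)=\esssup_{u\in I}\sigma_C(u),$$
the essential supremum being taken for Lebesgue measure.

For scalar $u$ and $h>0$, let $\mu_{u,h}$ be the signed measure on $[0,1]$ with density $h^{-1}k_{u,h}((u-x)/h)$, and let $\mu_{u,0}$ be the unit mass at $u$. For vectors, put $\mu_{u,h}=\bigotimes_j\mu_{u_j,h_j}$ and $T_hf(u)=\int f\,d\mu_{u,h}$. When all $h_j$ are positive, define
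$$S(h)=\sup_{u\in I}s_C\big(u,T_h\nabla C(u)\big),\qquad A_k(C)=\limsup_{t\downarrow0}S(t,\dots,t).$$

We denote by $C_n$ the empirical copula in its checkerboard form. It spreads mass $1/n$ uniformly over each cube $\prod_j(F_{nj}(X_{ij})-1/n,F_{nj}(X_{ij})]$, $i\le n$. Almost surely it is a copula, within $d/n$ of the empirical distribution function of the normalized ranks. Our hypothesis on the pseudo-observations is
$$(H)\qquad R_n\Delta_n\to0\ \text{ a.s. and in }L^1,\quad\text{where }\Delta_n=\max_{i\le n,\,j\le d}|\hat U_{ij}-F_{nj}(X_{ij})|.$$

\begin{remark}\label{rH}
Condition $(H)$ always holds for ranks divided by $n$ or $n+1$. It holds for $\hat U_{ij}=\hat F_{nj}(X_{ij})$, with $\hat F_{nj}(x)=\int F_{nj}(x-b_{nj}t)k(t)\,dt$ as in \cite{CH}, whenever $b_{nj}\to0$ and $R_n\sup_x|\E\hat F_{nj}(x)-F_j(x)|\to0$. A Lipschitz density and $R_nb_{nj}^2\to0$ suffice. No such condition appears in \cite{BSL}, but one is needed: without it, the left side of \eqref{old} can be infinite for the independence copula (Appendix B).
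\end{remark}

\begin{theorem}\label{t1}
Let $C$ be any copula on $[0,1]^d$ and let $0\le b_n\to0$. The following statements hold almost surely.

\smallskip\noindent{\rm(i)} $\displaystyle\limsup_{n\to\infty}R_n\|C_n-C\|=\Lambda(C)$.

\smallskip\noindent{\rm(ii)} Assume $(H)$ and one of the two conditions
\begin{itemize}
\item[(a)] $d=2$ and $k$ is nonincreasing on $[0,1]$;
\item[(b)] each $\partial_jC$ exists and is continuous on $\{u\in I:0<u_j<1\}$.
\end{itemize}
Then
\begin{equation}\label{main}
\begin{split}
&\limsup_{n\to\infty}R_n\sup_{u\in I}\ \sup_{h\in[0,b_n]^d}|\hat D_{n,h}(u)|\\
&\qquad=\limsup_{n\to\infty}R_n\sup_{u\in I}\ \inf_{h\in[0,b_n]^d}|\hat D_{n,h}(u)|=\Lambda(C).
\end{split}
\end{equation}

\smallskip\noindent{\rm(iii)} Assume $(H)$, and that $b_n\ge n^{-\gamma}$ for some $\gamma\in(0,1/2)$ and all large $n$. Then, for every $d$, every kernel $k$ and every $c>0$,
$$\limsup_{n\to\infty}R_n\sup_{c\log n/n\le h\le b_n}\|\hat D_{n,h}\|=A_k(C).$$
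\end{theorem}

\begin{remark}
Part (iii) covers the bandwidths in \eqref{old}, so $A(c)=A_k(C)$ does not depend on $c$. Under (a) or (b) it equals $\Lambda(C)$. Condition (a) holds for the Epanechnikov, uniform, triangular and biweight kernels, and (b) is the condition of \cite{Se}. Since \eqref{main} controls both the supremum and the infimum over $h$, the constant is $\Lambda(C)$ for every choice of bandwidths in $[0,b_n]$. They may depend on the data, the location and the coordinate. If both (a) and (b) fail, $A_k(C)$ can exceed $\Lambda(C)$ (Appendix B).
\end{remark}

The next theorem gives the optimal substitute for the bound $3$.

\begin{theorem}\label{t2}
The maximum of $\Lambda(C)$ over all $d$-dimensional copulas is $(d-1)/2$. The supremum over polynomial copulas has the same value. For $d=2$, one has $\Lambda(C)=0$ if and only if $C$ is $M(u)=\min(u_1,u_2)$ or $W(u)=\max(u_1+u_2-1,0)$.
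\end{theorem}

To pass from deviations to bands we need a bound on the bias, which is of a standard kind.

\begin{theorem}\label{t3}
Assume $(H)$ and $b_n\to0$. Then
$$\sup_{h\in[0,b_n]^d}\|\E\hat C_{n,h}-C\|=O(b_n^{1+\beta})+o(1/R_n).$$
Here $\beta=0$ is allowed for every copula, and $\beta\in(0,1]$ is allowed if $C$ has a $\beta$-H\"older gradient on $I$.
\end{theorem}

We next estimate $\Lambda(C)$. For a copula $B$ and $0<\delta\le1$, let $\nabla_\delta B(u)$ be the mean of $\nabla B$ over the cube $Q_\delta(u)=(1-\delta)u+[0,\delta]^d$. This cube contains $u$ and lies in $I$. Put
$$\Lambda_\delta(B)=\sup_{u\in I}s_B(u,\nabla_\delta B(u)),\qquad \hat\Lambda_n=\Lambda_{1/\sqrt n}(C_n).$$
The statistic $\hat\Lambda_n$ depends only on the ranks. The step $n^{-1/2}$ is the one used for derivatives of smooth copulas in \cite{RS,Se}.

By the inequality of Kiefer and Wolfowitz \cite{KW}, there is a constant $\kappa$, depending only on $d$, such that the expected uniform error of an empirical distribution function in $\R^d$ is always at most $\kappa/\sqrt n$. Fix $\alpha\in(0,1)$. For $q\ge1$, let
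$$N_q=\lfloor e^{q/\log(q+2)}\rfloor,\qquad \ell_q=\lceil\log(q+2)\rceil,\qquad t_q=\log\{(q+2)\ell_q^3/\alpha\}.$$
Given $n$, take the least $q$ with $N_q\ge n$ and set
$$\tau_n=\frac{\sqrt{2N_qt_q}}n,\qquad \rho_n=\frac{d\tau_n}{\ell_q}+\frac{2(d+1)\kappa\sqrt{N_q}+2dt_q}n,$$
$$w_n=\tau_n\big\{\hat\Lambda_n+3(d+1)^{3/2}\sqrt{\tau_n+\rho_n}\big\}+\rho_n+\frac{3d}{\sqrt n}.$$

\begin{theorem}\label{t4}
{\rm(i)} For every distribution with continuous margins,
\begin{equation}\label{cs}
\PP\big(|C_n(u)-C(u)|\le w_n\ \text{ for all }u\in I\text{ and all }n\ge1\big)\ge1-\alpha .
\end{equation}
Moreover, $\hat\Lambda_n\to\Lambda(C)$ and $R_nw_n\to\Lambda(C)$ almost surely.

\smallskip\noindent{\rm(ii)} Suppose that the hypotheses of Theorem \ref{t1}(ii) hold, that $\Lambda(C)>0$, and that $R_nb_n^{1+\beta}\to0$ with $\beta$ as in Theorem \ref{t3}. Let $\hat h_n(u)\in[0,b_n]^d$ be any data-driven bandwidths, and consider the bands
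$$\hat C_{n,\hat h_n(u)}(u)\pm\lambda\hat\Lambda_n/R_n,\qquad u\in I.$$
Almost surely, they contain $C$ for all large $n$ if $\lambda>1$, and they fail to contain $C$ for infinitely many $n$ if $0<\lambda<1$.
\end{theorem}

\begin{remark}
The half-width $w_n$ is optimal to first order among bands centred at $C_n$. Indeed, by Theorem \ref{t1}(i), half-widths $w_n'$ with $\limsup R_nw_n'<\Lambda(C)$ almost surely would give probability zero in \eqref{cs}.

In (ii), failure for infinitely many $n$ cannot be strengthened to failure with probability tending to one, which is the form stated in \cite[Theorem 2.3]{BSL}. By \eqref{red} and \eqref{crude} below, the coverage probability at sample size $n$ tends to one for every $\lambda>0$. Note also that the bias condition $R_nb_n^2\to0$ is incompatible with the restriction $b_n\ge(\log n)^{-1}$ in \eqref{old}. Theorem \ref{t1} removes this restriction.
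\end{remark}

\subsection{Applications to some copula families}

Let $d=2$, and let $\xi_j$ indicate that the $j$th coordinate of $U$ is at most $u_j$. We abbreviate $\psi_{u,\nabla C(u)}(U)$ to $\psi$.

For the independence copula, $\psi$ equals $(\xi_1-u_1)(\xi_2-u_2)$ up to an additive constant. So $\Lambda(C)=1/4$, in agreement with \cite{BZ}.

The mixture $C=pM+(1-p)W$, $0\le p\le1$, is not differentiable. If $u_1<u_2$ and $u_1+u_2<1$, then $\nabla C=(p,0)$ and $\psi=\xi_1(\xi_2-p)$, with variance $p(1-p)u_1$. If $u_1<u_2$ and $u_1+u_2>1$, then $\nabla C=(1,1-p)$ and $\psi=(1-\xi_2)(1-p-\xi_1)-(1-p)$, with variance $p(1-p)(1-u_2)$. The case $u_1>u_2$ is symmetric, and therefore
\begin{equation}\label{mix}
\Lambda(pM+(1-p)W)=\sqrt{p(1-p)/2}.
\end{equation}

Finally, let $C$ be the copula of $(Z,Z+\frac12\bmod1)$, with $Z$ uniform on $[0,1]$. On the triangle $u_1<\frac12<u_2<u_1+\frac12$ we have $C(u)=u_2-\frac12$. There $-\psi=(1-\xi_1)\xi_2$ is Bernoulli with parameter $\frac12$. This shuffle thus has the maximal constant $1/2$.

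\subsection{Concluding remarks}

The exact LIL for copula estimators requires no smoothness of the copula. In the bivariate case with a unimodal kernel, smoothness matters only for the bias. The lower order terms of $w_n$ have not been optimized, and we do not claim that the bands \eqref{cs} are narrow in moderate samples. Sharper versions of these terms, and the case of dependent observations, remain to be studied.

\section{Proofs}

We first collect some estimates and prove the local representation in Proposition \ref{p1} and Corollary \ref{c1}. The theorems are then proved in order. No result of \cite{BSL} is used. We write $\eps_n=1/R_n$, $s=s_C$ and $\Lambda=\Lambda(C)$.

\begin{lemma}\label{l1}
The function $s(u,\cdot)$ is convex. For $u,x\in I$, $a,a'\in\R^d$ and any copula $B$,
\begin{align}
|s(u,a)-s(x,a')|&\le(1+|a|)|u-x|^{1/2}+|a-a'|,\label{s1}\\
|s_B(u,a)-s(u,a)|&\le(1+|a|)(3\|B-C\|)^{1/2}.\label{s2}
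\end{align}
If $\nu$ is an absolutely continuous probability measure on $\{x\in I:|x-u|\le r\}$, then
\begin{equation}\label{s3}
s\Big(u,\int\nabla C\,d\nu\Big)\le\Lambda+(d+1)\sqrt r .
\end{equation}
If $a\in[0,1]^d$, then $s(u,a)\le(d-1)/2$ and $|\psi_{u,a}-\E\psi_{u,a}(U)|\le d-1$.
\end{lemma}

\begin{proof}
The standard deviation is a seminorm and $\psi_{u,a}$ is affine in $a$, which gives convexity. The events $\{U\le u\}$ and $\{U\le x\}$ differ with probability at most $|u-x|$, and so do the marginal events. This gives \eqref{s1}. The covariance of two orthant indicators has the form $C(y\wedge z)-C(y)C(z)$. Hence $|s_B^2-s^2|\le3(1+|a|)^2\|B-C\|$, which gives \eqref{s2}. Jensen's inequality and \eqref{s1} give \eqref{s3}.

By convexity it suffices to prove the last assertion for $a\in\{0,1\}^d$. Then $\psi_{u,a}$ takes its values in $[0,1]$ if $a=0$, and in $[1-d,0]$ otherwise.
\end{proof}

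Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$, and put $\Gamma_n=G_n-C$. We regard $C$, $C_n$ and $G_n$ as distribution functions on all of $\R^d$. For such a function or difference $f$, let $f^\circ(x)$ be the vector with coordinates $f(1,\dots,1,x_j,1,\dots,1)$. Define
$$L_n(u,a)=\Gamma_n(u)-a\cdot\Gamma_n^\circ(u)=\frac1n\sum_{i=1}^n\{\psi_{u,a}(U_i)-\E\psi_{u,a}(U)\},$$
$$\omega_n(r)=\sup\{|\Gamma_n(x)-\Gamma_n(y)|:|x-y|\le r\}.$$
We use the functional LIL for empirical measures on Vapnik--\v Cervonenkis classes \cite{KD}. It says that, almost surely, $(R_n\Gamma_n)$ is relatively compact for $\|\cdot\|$, with limit set
$$\mathcal K=\big\{x\mapsto\E[g(U)\ind\{U\le x\}]:\ \E g(U)=0,\ \E g(U)^2\le1\big\}.$$

\begin{lemma}\label{l2}
Almost surely, $\|\Gamma_n\|=O(\eps_n)$, $\omega_n(r_n)=o(\eps_n)$ for every sequence $r_n\to0$, and
\begin{equation}\label{Lb}
R_n|L_n(u,a)|\le s(u,a)+o(1)
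\end{equation}
uniformly for $u\in I$ and $a$ in a bounded set. Also, $\omega_n(2n^{-2/5})=o(n^{-1/2})$ almost surely.
\end{lemma}

\begin{proof}
The distance from $R_n\Gamma_n$ to $\mathcal K$ tends to zero. By the Cauchy--Schwarz inequality, each $f\in\mathcal K$ satisfies $\|f\|\le1/2$, $|f(x)-f(y)|\le|x-y|^{1/2}$ and $|f(u)-a\cdot f^\circ(u)|\le s(u,a)$. The first three assertions follow.

If $|x-y|\le3n^{-2/5}$, Bernstein's inequality gives
$$\PP\big(|\Gamma_n(x)-\Gamma_n(y)|>n^{-3/5}\big)\le2\exp(-n^{1/5}/8).$$
Sum this over such pairs in the grid $\{0,1/n,\dots,1\}^d$ and apply the Borel--Cantelli lemma. If $x^-\le x\le x^+$ are the nearest grid points, then $\Gamma_n(x^-)-d/n\le\Gamma_n(x)\le\Gamma_n(x^+)+d/n$. Hence $\omega_n(2n^{-2/5})\le n^{-3/5}+2d/n$ for large $n$.
\end{proof}

Almost surely there are no ties. The definition of $C_n$ then gives $C_n(G_n^\circ(y))=G_n(y)$, that is,
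\begin{equation}\label{id}
C_n\big(y+\Gamma_n^\circ(y)\big)=C(y)+\Gamma_n(y),\qquad y\in\R^d.
\end{equation}
This is a form of the identity behind Stute's representation \cite{St,Se}. As $C_n$ is $1$-Lipschitz, it implies
\begin{equation}\label{crude}
\|C_n-C\|\le(d+1)\|\Gamma_n\|,\qquad \E\|C_n-C\|\le(d+1)\kappa/\sqrt n .
\end{equation}

\begin{proposition}\label{p1}
Let $r_n\to0$ with $r_n/\eps_n\to\infty$. Let $v_n(u)$ have the same $j$th coordinate as $\Gamma_n^\circ(u)$ if $r_n<u_j<1-r_n$, and $j$th coordinate $0$ otherwise. Almost surely, for all large $n$ and all $u,x\in I$ with $|x-u|\le r_n$, we have $|v_n(u)|\le r_n/2$, $|v_n(u)-\Gamma_n^\circ(u)|\le d\,\omega_n(r_n)$, and
$$\big|C_n(x)-C(x-v_n(u))-\Gamma_n(u)\big|\le(2d+1)\,\omega_n(2r_n).$$
\end{proposition}

\begin{proof}
The first bound holds because $|v_n(u)|\le d\|\Gamma_n\|=O(\eps_n)$. The second holds because the margins of $\Gamma_n$ vanish at $0$ and $1$. Put $y=x-v_n(u)$. Then $|y-u|\le2r_n$, so
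$$|y+\Gamma_n^\circ(y)-x|=|\Gamma_n^\circ(y)-v_n(u)|\le2d\,\omega_n(2r_n).$$
Now use \eqref{id}, the Lipschitz property of $C_n$, and $|\Gamma_n(y)-\Gamma_n(u)|\le\omega_n(2r_n)$.
\end{proof}

We turn to the smoothing. The measure $\mu_{u,h}$ has mass one and mean $u$, and is carried by $\{x\in I:|x_j-u_j|\le h_j\text{ for all }j\}$. In one coordinate,
$$m_0m_2-m_1^2=\frac12\iint(t-t')^2k(t)k(t')\,dt\,dt',$$
where both variables range over an interval containing $[0,1]$ or $[-1,0]$. This quantity is therefore bounded away from zero. So the total variation of $\mu_{u,h}$ is at most a constant $V=V(k,d)$. If $0<h_j\le u_j\le1-h_j$, then $k_{u_j,h_j}=k$.

By Fubini's theorem, $\hat C_{n,h}=T_h\hat C_{n,0}$. Each point of the $i$th cube defining $C_n$ is within $\Delta_n+1/n$ of $\hat U_i$ in every coordinate. Since $C_n$ is Lipschitz, this gives $\|\hat C_{n,0}-C_n\|\le d(\Delta_n+1/n)$. Under $(H)$ we obtain, using \eqref{crude},
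\begin{equation}\label{red}
\sup_h\|\hat C_{n,h}-T_hC_n\|=o(\eps_n)\ \text{ a.s.},\qquad \sup_h\|\E\hat C_{n,h}-T_hC\|=o(\eps_n).
\end{equation}

We can also justify the sufficient condition in Remark \ref{rH}. If $\varpi_j$ is the modulus of continuity of $F_j$, then
$$\sup_x|\hat F_{nj}(x)-F_{nj}(x)|\le\omega_n(\varpi_j(b_{nj}))+\sup_x|\E\hat F_{nj}(x)-F_j(x)|.$$
The first term is $o(\eps_n)$ almost surely by Lemma \ref{l2}, and its mean is at most $2\kappa/\sqrt n$.

\begin{corollary}\label{c1}
Assume $(H)$ and $b_n\to0$. Take $r_n=\sqrt{b_n+\eps_n}$ and write $v=v_n(u)$. Almost surely, uniformly for $u\in I$ and $h\in[0,b_n]^d$,
\begin{equation}\label{rep1}
\hat D_{n,h}(u)=\Gamma_n(u)+T_hC(u-v)-T_hC(u)+o(\eps_n).
\end{equation}
Uniformly for $u\in I$ and $h\in(0,b_n]^d$,
\begin{gather}
\hat D_{n,h}(u)=L_n(u,\bar a)+o(\eps_n),\qquad \bar a=\int_0^1T_h\nabla C(u-zv)\,dz,\label{rep2}\\
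R_n\|\hat D_{n,h}\|\le S(h)+o(1).\label{rep3}
\end{gather}
\end{corollary}

\begin{proof}
For large $n$ we have $db_n\le r_n/2$. If $v_j\ne0$, then $u_j-zv_j\in[b_n,1-b_n]$ for all $z\in[0,1]$. Thus $\mu_{u-zv,h}$ is exactly the translate of $\mu_{u,h}$ by $-zv$. Integrating Proposition \ref{p1} against $\mu_{u,h}(dx)$, and using \eqref{red} and Lemma \ref{l2}, gives \eqref{rep1}.

For almost every $x$, the function $C$ is differentiable at $x-zv$ for almost every $z$, and then $C(x-v)-C(x)=-\int_0^1v\cdot\nabla C(x-zv)\,dz$. When all $h_j$ are positive, $\mu_{u,h}$ is absolutely continuous, so $T_hC(u-v)-T_hC(u)=-v\cdot\bar a$. Since $|\bar a|\le dV$ and $v=\Gamma_n^\circ(u)+o(\eps_n)$, we get \eqref{rep2}. Finally, convexity and \eqref{s1} give $s(u,\bar a)\le S(h)+(1+dV)\sqrt{r_n}$, and \eqref{rep3} follows from \eqref{Lb}.
\end{proof}

Near the boundary, $\mu_{u,h}$ is not a positive measure and \eqref{s3} does not apply. The following deterministic statement, proved in Appendix A, takes its place.

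\begin{proposition}\label{p2}
Under (a) or (b), $\limsup S(h)\le\Lambda$ as $h\to0$ in $(0,1/2]^d$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: very small bandwidths.} In (ii) we may assume $b_n\ge\eps_n$, since enlarging $b_n$ strengthens the claim. For $\eta\in(0,1)$ and $h\in[0,b_n]^d$, put $h_j'=\max(h_j,\eta\eps_n)$. In the integrals $T_hC(u)$ and $T_{h'}C(u)$, replace $x_j$ by $u_j$ in $C(x)$ for each $j$ with $h_j'\ne h_j$. This changes each integral by at most $dV\eta\eps_n$ and makes them equal. By \eqref{rep1}, uniformly in $h$,
\begin{equation}\label{small}
\|\hat D_{n,h}-\hat D_{n,h'}\|\le4dV\eta\eps_n+o(\eps_n).
\end{equation}

\emph{Step 2: upper bounds.} The upper bound in (iii) is \eqref{rep3}. The one in (ii) follows from \eqref{rep3}, Proposition \ref{p2} and \eqref{small}, on letting $\eta\to0$.

For (i), take $r_n=n^{-2/5}$ and average Proposition \ref{p1} over $x\in Q_{1/n}(u)$. Since $C_n$ and $C$ are Lipschitz, the computation leading to \eqref{rep2} gives
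$$C_n(u)-C(u)=L_n(u,a)+o(\eps_n)$$
uniformly in $u$. Here $a$ is the mean of $\nabla C(x-zv_n(u))$ over $(x,z)\in Q_{1/n}(u)\times[0,1]$. For large $n$, all the points $x-zv_n(u)$ lie in $I$ and within $r_n$ of $u$. So \eqref{s3} and \eqref{Lb} yield $R_n\|C_n-C\|\le\Lambda+o(1)$.

\emph{Step 3: lower bounds in (i) and (ii).} This step uses neither (a) nor (b). As $\nabla C$ is bounded, the strong differentiation theorem \cite{JMZ} shows that almost every $u\in(0,1)^d$ has the following property: the mean of $|\nabla C-\nabla C(u)|$ over an axis-parallel box centred at $u$ tends to zero with the diameter of the box. Fix such a $u$, and fix $\eta\in(0,1)$.

Let $h\in[\eta\eps_n,b_n]^d$ and $z\in[0,1]$. For large $n$, $\mu_{u-zv,h}$ is a probability measure with density at most $(\sup k)^d/\prod_jh_j$. Since $|v|=O(\eps_n)$, it is carried by $\prod_j[u_j-c_\eta h_j,u_j+c_\eta h_j]$, where $c_\eta$ does not depend on $n$, $h$ or $z$. Therefore $\bar a\to\nabla C(u)$ uniformly over these $h$. Combining \eqref{rep2} with \eqref{small} and letting $\eta\to0$, we find
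$$\sup_{h\in[0,b_n]^d}\big|\hat D_{n,h}(u)-L_n(u,\nabla C(u))\big|=o(\eps_n)\quad\text{a.s.}$$
The Hartman--Wintner theorem now gives $\limsup_nR_n\inf_h|\hat D_{n,h}(u)|=\sigma_C(u)$ almost surely. Choosing a sequence of such points with $\sigma_C(u)\to\Lambda$ completes (ii). With ranks as pseudo-observations, \eqref{red} gives $\|\hat D_{n,0}-(C_n-C)\|=o(\eps_n)$, which completes (i).

\emph{Step 4: lower bound in (iii).} Let $A=A_k(C)$, which is finite and may be assumed positive. By compactness, there are scalars $h_l\downarrow0$ and points $u^l\to u^*$ such that $T_{h_l}\nabla C(u^l)\to a^*$ and $s(u^*,a^*)=A$. Fix $2<p<p'<1/\gamma$. Passing to a subsequence, we may assume that the sets $\mathcal N_l=\{n:h_l^{-p}\le n\le h_l^{-p'}\}$ are disjoint. Let $\mathcal N$ be their union.

For $n\in\mathcal N_l$ we have $n^{-1/p}\le h_l\le n^{-1/p'}$. So $h_l\in[c\log n/n,b_n]$ for large $l$, and $|v_n(u^l)|/h_l\to0$. Translation is continuous in $L^1(\R)$, and only factors with kernel $k$ are translated. Hence the total variation of $\mu_{u^l-zv,h_l}-\mu_{u^l,h_l}$ tends to zero, uniformly in $z$. By \eqref{rep2} and Lemma \ref{l2},
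$$\hat D_{n,h_l}(u^l)=L_n(u^*,a^*)+o(\eps_n),\qquad n\in\mathcal N_l,\ l\to\infty.$$
The sequence $Y_n=nL_n(u^*,a^*)$ is a random walk with bounded centred steps of variance $A^2$. It remains to show that its LIL constant along $\mathcal N$ is still $A$.

Fix an integer $\theta\ge2$ and put $n_q=\theta^q$ and $J=\{q:n_q\in\mathcal N\}$. Each $\mathcal N_l$ contributes $\log(p'/p)+o(1)$ to $\sum_{q\in J}1/q$, so this series diverges. Let $0<\lambda<A\sqrt{1-1/\theta}$. By Cram\'er's moderate deviation theorem, for large $q$,
$$\PP\big(Y_{n_q}-Y_{n_{q-1}}\ge\lambda n_q\eps_{n_q}\big)=q^{-\lambda^2/\{A^2(1-1/\theta)\}+o(1)}\ge1/q.$$
These events are independent, so infinitely many of those with $q\in J$ occur. The ordinary LIL gives $|Y_{n_{q-1}}|\le(A\theta^{-1/2}+o(1))n_q\eps_{n_q}$. Thus $\limsup_{n\in\mathcal N}Y_n/(n\eps_n)\ge\lambda-A\theta^{-1/2}$ almost surely. Let $\lambda\uparrow A\sqrt{1-1/\theta}$ and then $\theta\to\infty$.
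\end{proof}

The proofs of Theorems \ref{t2} and \ref{t4} use the following fact, obtained by integrating along each coordinate. If $f$ is Lipschitz on a cube $Q$ of side $\delta$, then
\begin{equation}\label{osc}
\Big|\delta^{-d}\int_Q\nabla f\Big|\le\frac d\delta\,\Big(\sup_Qf-\inf_Qf\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
Lemma \ref{l1} gives $\Lambda\le(d-1)/2$. To attain this value, let $B$ be the copula of $(Z+j/d\bmod1)_{j\le d}$, with $Z$ uniform. At most one coordinate of this vector exceeds $1-1/d$. So $B(y)=\sum_jy_j-(d-1)$ on $(1-1/d,1)^d$.

Let $z_l=\frac12+2^{-l}$, $l\ge1$. Define a copula $C$ by spreading mass $\frac12$ uniformly on the diagonal of $[0,\frac12]^d$, and placing in each cube $[z_{l+1},z_l]^d$ a rescaled copy of $B$ with mass $z_l-z_{l+1}$. On an open subset of the $l$th cube, $\nabla C=(1,\dots,1)$. For $u$ in this subset, $\psi_{u,\nabla C(u)}(U)$ equals $1-d$ with probability at least $\frac12$, and equals $0$ with probability at least $1-z_l$. Hence $\sigma_C(u)^2\ge(d-1)^2(1-z_l)/2$. Letting $l\to\infty$ gives $\Lambda(C)=(d-1)/2$.

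Next, $\Lambda$ is lower semicontinuous for uniform convergence. Indeed, let $B_l\to C$. For fixed $\delta$, \eqref{osc}, \eqref{s1} and \eqref{s2} give $\Lambda_\delta(B_l)\to\Lambda_\delta(C)$. By \eqref{s3}, $\Lambda(B_l)\ge\Lambda_\delta(B_l)-(d+1)\sqrt{d\delta}$. By Lebesgue's differentiation theorem, $\liminf_{\delta\to0}\Lambda_\delta(C)\ge\Lambda(C)$. Thus $\liminf_l\Lambda(B_l)\ge\Lambda(C)$. The Bernstein polynomials of a copula are copulas and converge to it uniformly, which proves the second assertion.

Let $d=2$. By \eqref{mix}, $\Lambda(M)=\Lambda(W)=0$. If $W(u)<C(u)<M(u)$, the four quadrants with vertex $u$ all have positive probability. On them $\psi_{u,a}$ takes the values $1-a_1-a_2$, $-a_1$, $-a_2$ and $0$, which cannot all be equal. So $s(u,a)>0$ for every $a$. Hence $\Lambda(C)=0$ forces the open set $\{W<C<M\}$ to be empty. Since $W<M$ on the connected set $(0,1)^2$, it follows that $C=W$ or $C=M$.
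\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By \eqref{red} it suffices to bound $\|T_hC-C\|$. The Lipschitz property gives the bound $V|h|$. If $\nabla C$ is $\beta$-H\"older, we use that $\mu_{u,h}$ has mass one and mean $u$:
$$T_hC(u)-C(u)=\int\{C(x)-C(u)-\nabla C(u)\cdot(x-u)\}\,\mu_{u,h}(dx).$$
This is $O(|h|^{1+\beta})$, uniformly in $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Write $\delta=n^{-1/2}$.

\emph{Step 1: a bound on $L_n$ for all $n$.} We take a union bound over blocks of sample sizes, as is usual for confidence sequences \cite{HRMS,HR}. A slowly refining grid is also used in \cite{RM} to reach the exact LIL constant for a mean.

Bousquet's inequality \cite[Theorem 12.5]{BLM} reads as follows. Let $\mathcal F$ be a countable class of centred functions bounded by $1$, with variances at most $\sigma^2$, and let $Z_n=\sup_{f\in\mathcal F}\sum_{i\le n}f(U_i)$. Then, for $\lambda\ge0$,
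$$\log\E e^{\lambda(Z_N-\E Z_N)}\le(N\sigma^2+2\E Z_N)(e^\lambda-\lambda-1).$$
Since $(e^{\lambda Z_n})$ is a submartingale, Doob's inequality shows that the resulting tail bound holds for $\max_{n\le N}Z_n$. We rescale it to functions bounded by $d$. If $\E Z_N\le E$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{bous}
\max_{n\le N}Z_n\le E+\sqrt{2t(N\sigma^2+2dE)}+\frac{dt}3\le\sigma\sqrt{2Nt}+2E+2dt .
\end{equation}

For $q\ge1$ and $1\le i\le\ell_q$, apply \eqref{bous} with $N=N_q$, $t=t_q$, $\sigma=id/\ell_q$ and $E=(d+1)\kappa\sqrt{N_q}$ to the class
$$\big\{\pm(\psi_{u,a}-\E\psi_{u,a}(U)):\ u\in I,\ a\in[0,1]^d,\ s(u,a)<id/\ell_q\big\}.$$
By \eqref{s1} and right continuity in $u$, the supremum may be restricted to rational $(u,a)$. The total failure probability is at most
$$\sum_{q\ge1}\ell_qe^{-t_q}=\sum_{q\ge1}\frac\alpha{(q+2)\ell_q^2}\le\alpha\Big(\frac1{12}+\frac1{\log3}\Big)<\alpha .$$
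Since $s(u,a)<d$, each pair $(u,a)$ belongs to a class with $id/\ell_q\le s(u,a)+d/\ell_q$. So, with probability at least $1-\alpha$,
\begin{equation}\label{good}
|L_n(u,a)|\le\tau_ns(u,a)+\rho_n\qquad\text{for all }n\ge1,\ u\in I,\ a\in[0,1]^d .
\end{equation}

\emph{Step 2: coverage.} Assume \eqref{good} and put $e_n=\tau_n+\rho_n$. Taking $a=0$ gives $\|\Gamma_n\|\le e_n$, and then $\|C_n-C\|\le(d+1)e_n$ by \eqref{crude}. Let $\tilde C(y)$ be the mean of $C_n$ over $Q_\delta(y)$. Then $\|\tilde C-C_n\|\le d\delta$, and $\tilde C$ is continuously differentiable with gradient $(1-\delta)\nabla_\delta C_n$.

Fix $u\in I$ and let $v=\Gamma_n^\circ(u)$, so that $u+v\in I$ and $|v|\le d\min(1,e_n)$. Put
$$a=\int_0^1\nabla_\delta C_n(u+zv)\,dz\in[0,1]^d.$$
Then $|C_n(u+v)-C_n(u)-a\cdot v|\le3d\delta$, and \eqref{id} gives
$$|C_n(u)-C(u)-L_n(u,a)|\le3d\delta .$$
By convexity, \eqref{s1} and \eqref{s2},
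$$s(u,a)\le\hat\Lambda_n+(d+1)\big(\sqrt{de_n}+\sqrt{3(d+1)e_n}\big)\le\hat\Lambda_n+3(d+1)^{3/2}\sqrt{e_n}.$$
Since \eqref{good} holds for all $a$ simultaneously, it applies to this random $a$. Hence $|C_n(u)-C(u)|\le w_n$, which proves \eqref{cs}.

\emph{Step 3: convergence of $\hat\Lambda_n$ and $R_nw_n$.} Use Proposition \ref{p1} with $r_n=n^{-2/5}$. By the last assertion of Lemma \ref{l2}, the oscillation of $C_n-C(\cdot-v_n(u))$ on $Q_\delta(u)$ is $o(\delta)$, uniformly in $u$. For large $n$, the cube $Q_\delta(u)-v_n(u)$ lies in $I$. By \eqref{osc}, uniformly in $u$,
\begin{equation}\label{grad}
\nabla_\delta C_n(u)=\delta^{-d}\int_{Q_\delta(u)-v_n(u)}\nabla C+o(1)\quad\text{a.s.}
\end{equation}
Together with \eqref{s1}--\eqref{s3}, this gives $\limsup\hat\Lambda_n\le\Lambda$.

Conversely, let $x\in(0,1)^d$ be a Lebesgue point of $\nabla C$, and take $u=x+\Gamma_n^\circ(x)$. For large $n$, $|u-v_n(u)-x|\le d\,\omega_n(r_n)=o(\delta)$. The cube in \eqref{grad} then lies within $O(\delta)$ of $x$, so $\nabla_\delta C_n(u)\to\nabla C(x)$. By \eqref{s1} and \eqref{s2}, $\liminf\hat\Lambda_n\ge\sigma_C(x)$. Hence $\hat\Lambda_n\to\Lambda$.

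Finally, $N_q/N_{q-1}\to1$, $t_q\sim\log q\sim\log\log N_q$ and $\ell_q\to\infty$. So $\tau_n\sim\eps_n$ and $\rho_n=o(\eps_n)$, and therefore $R_nw_n\to\Lambda$.

\emph{Step 4: part (ii).} Theorems \ref{t1}(ii) and \ref{t3} give
$$\limsup_{n\to\infty}R_n\sup_{u\in I}|\hat C_{n,\hat h_n(u)}(u)-C(u)|=\Lambda\quad\text{a.s.}$$
Both claims follow, since $\hat\Lambda_n\to\Lambda>0$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{p2}}

Consider sequences $h\to0$ and $u\to u^*$, whose index we omit, and put $a=T_h\nabla C(u)$. The vectors $a$ are bounded. By compactness and \eqref{s1}, it suffices to show that $\limsup s(u^*,a)\le\Lambda$.

\medskip\noindent\textbf{Under (b).} The function $s(u^*,a)$ depends only on the coordinates $a_j$ with $0<u_j^*<1$. For these $j$, the derivative $\partial_jC$ is continuous at $u^*$. As $\mu_{u,h}$ has mass one and bounded variation, $a_j\to\partial_jC(u^*)$. So $s(u^*,a)$ has the same limit as $\sigma_C(x)$ when $x\to u^*$ in $(0,1)^d$. This limit is at most $\Lambda$.

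\medskip\noindent\textbf{Under (a).} If $u^*$ is an interior point, $\mu_{u,h}$ is eventually a probability measure and \eqref{s3} applies. If $u^*$ is a corner, then $s(u^*,\cdot)=0$. Up to exchanging the coordinates, there remain the cases $u^*=(0,w)$ and $u^*=(1,w)$, with $0<w<1$.

We first show that, when $u_1+h_1\le1$, the measure $\mu=\mu_{u_1,h_1}$ satisfies
\begin{equation}\label{tail}
-\tfrac12\le\mu((x,\infty))\le1\qquad\text{for all }x.
\end{equation}
Let $Y$ have density $k/m_0$ on $((u_1-1)/h_1,u_1/h_1)$. It is unimodal about $0$. By Khinchine's theorem it has the law of $ZY'$, with $Z$ uniform on $[0,1]$ and independent of $Y'$. Hence $(\E Y)^2\le\frac14\E Y'^2=\frac34\E Y^2$, an inequality of Johnson and Rogers \cite{JR}. By the Cauchy--Schwarz inequality, the total variation of $\mu$ is
$$\E\Big|\frac{\E Y^2-Y\,\E Y}{\Var Y}\Big|\le\Big(\frac{\E Y^2}{\Var Y}\Big)^{1/2}\le2.$$
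As $\mu$ has mass one, its negative part has mass at most $1/2$. This is the lower bound in \eqref{tail}. Moreover $m_1\le0$, so the density of $\mu$ is a nonnegative function times a nonincreasing affine function. Thus $\mu((x,\infty))$ first decreases from $1$ and then increases to $0$, both in the wide sense. This gives the upper bound.

Let $u^*=(0,w)$, so that $s(u^*,a)=|a_2|\sqrt{w(1-w)}$. Eventually $\nu=\mu_{u_2,h_2}$ is an absolutely continuous probability measure. Put
$$g(x)=\int\partial_2C(x,y)\,\nu(dy),\qquad\text{so that}\quad a_2=\int g\,d\mu .$$
For $x<x'$, the function $C(x',\cdot)-C(x,\cdot)$ is nondecreasing. So $g$ is nondecreasing, with values in $[0,1]$.

Let $r=|u-u^*|+|h|$. By \eqref{s1}, for almost every $(x,y)$ with $0\le x\le u_1+h_1$ and $|y-u_2|\le h_2$,
$$\partial_2C(x,y)\sqrt{w(1-w)}=s(u^*,\nabla C(x,y))\le\Lambda+3\sqrt r .$$
Hence $g\le\bar g:=(\Lambda+3\sqrt r)/\sqrt{w(1-w)}$ almost everywhere on $[0,u_1+h_1]$, an interval which carries $\mu$. Each set $\{g>z\}$ is empty or an interval ending at $1$. So \eqref{tail} gives
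$$|a_2|=\Big|\int_0^{\bar g}\mu(\{g>z\})\,dz\Big|\le\bar g .$$
Thus $s(u^*,a)\le\Lambda+3\sqrt r$, and $r\to0$.

If $u^*=(1,w)$, then $s(u^*,a)=|1-a_2|\sqrt{w(1-w)}$. By the symmetry of $k$,
$$1-a_2=\int\{1-g(1-x)\}\,\mu_{1-u_1,h_1}(dx).$$
The same argument applies to the nonnegative nondecreasing function $1-g(1-x)$. \qed

\section{Counterexamples}

\noindent\textbf{The kernel condition in (a) cannot be dropped.} Let $k$ be the uniform density on $\{1-\eta\le|t|\le1\}$, and let $C$ be the shuffle of Section 2.2. Take $u=(0,\frac12)$ and a scalar $h\le\frac14$. On the support of $\mu_{u,h}$ we have $\partial_2C(x,y)=\ind\{0<y-\frac12<x\}$ almost everywhere. In the notation of Appendix A, $g(x)=(x/h-1+\eta)/(2\eta)$ on the support of $\mu_{0,h}$. This measure has mass one and mean zero, so $a_2=-(1-\eta)/(2\eta)$. Therefore $A_k(C)\ge(1-\eta)/(4\eta)$. This is unbounded as $\eta\to0$, while $\Lambda(C)=1/2$.

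\medskip\noindent\textbf{Case (a) does not extend to all dimensions.} Let $k$ be the Epanechnikov kernel and let $d$ be odd. Let $C$ be the copula of $(Z,Z',\dots,Z')$, where $Z$ is uniform and $Z'=1-|2Z-1|$. At $u=(\frac12,1,\dots,1)$ we have $s(u,a)=|1-a_1|/2$. For scalar $h$, the first coordinate of $T_h\nabla C(u)$ is
$$a_1=\int K_{1,h}(2|t|)^{d-1}k(t)\,dt .$$
The function $K_{1,h}$ does not depend on $h\le1/2$. It is continuous, vanishes at $0$, and has integral $1$ over $[0,1]$. So it exceeds $1$ on a subinterval of $[0,1]$. Hence $A_k(C)$ grows at least geometrically with $d$, while $\Lambda(C)\le(d-1)/2$.

\medskip\noindent\textbf{Condition $(H)$ cannot be dropped.} Let $d=2$ and $X_{i1}=Y_i+2^{-2^{Y_i}}Z_i$, where $\PP(Y_i=l)=2^{-l}$ for $l\ge1$. Let $Z_i$ and $X_{i2}$ be uniform on $[0,1]$, all these variables being independent. The margins are continuous and $C$ is the independence copula. Use the smoothed margins of Remark \ref{rH} with $b_{nj}=n^{-1/3}$, and take $h=c\log n/n$. Put $l=\lfloor\frac18\log_2n\rfloor$, $p=2^{-l}\asymp n^{-1/8}$, and
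$$\zeta_n=\frac1n\sum_{i=1}^n\Big(\ind\{Y_i<l\}+\frac12\ind\{Y_i=l\}\Big),\qquad \E\zeta_n=1-\frac{3p}2.$$
For large $n$, $|\hat U_{i1}-\zeta_n|\le1/n$ whenever $Y_i=l$. If $Y_i<l$, then $\hat U_{i1}$ is at most the sample frequency of $\{Y<l\}$. If $Y_i>l$, it is at least that of $\{Y\le l\}$. By Hoeffding's inequality, the following hold outside an event of probability $O(n^{-2})$:
\begin{itemize}
\item $|\zeta_n-\E\zeta_n|\le p/8$;
\item $|\hat U_{i1}-\E\zeta_n|\ge p/3$ whenever $Y_i\ne l$;
\item at least $np/5$ indices have $Y_i=l$ and $X_{i2}\le1/4$, and these have $\hat U_{i2}\le1/3$.
\end{itemize}
For $|t-\E\zeta_n|\le p/8$, let $J_n(t)=\hat C_{n,h}(t+2h,\frac12)-\hat C_{n,h}(t-2h,\frac12)$. No boundary correction acts at these points, so $J_n(t)$ is a sum of nonnegative terms. Almost surely, $J_n(\zeta_n)\ge p/5$ for large $n$.

On the other hand, the summands of $\zeta_n$ are bounded and have variance of order $p$. By the Berry--Esseen theorem, uniformly over these $t$,
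\begin{align*}
\E J_n(t)\le\PP(|\hat U_{11}-t|\le3h)&\le\PP(|\zeta_n-t|\le4h)+O(n^{-2})\\
&=O\Big(\frac{\log n}{\sqrt{np}}\Big)=o(p).
\end{align*}
It follows that $\|\hat D_{n,h}\|\ge p/11$ for large $n$, and so $R_n\|\hat D_{n,h}\|\to\infty$ almost surely.

\end{document}
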